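# Independent Set of Rectangles with Bags of Size k: O(log k) Approximation in Quasi-Polynomial Time, and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Maximum Independent Set of Rectangles problem with Bags* (bagMISR), $n$ weighted axis-parallel rectangles are grouped into bags. One seeks a heaviest set of non-overlapping rectangles with at most one member in each bag. Grandoni, Ingala and Uniyal [WAOA'15] isolated this problem as the hard part of unsplittable flow on a path with bags or time windows. They obtained an $O(\log n/\log\log n)$ approximation, and a constant one for the uniform-weight instances that arise from flows. Without bags, all uniform-weight instances admit a constant approximation [Mitchell, FOCS'21]. We prove the following results:

- For bags of size at most $k$ and arbitrary weights, there is a $(1+\varepsilon)(1+\frac12\log_2 k)$ approximation in quasi-polynomial time. This improves the known dependence on $k$ from linear to logarithmic.
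- For some $c>0$ and every large enough fixed $k$, a $c\log k$ approximation is NP-hard, even with uniform weights. So uniform-weight bagMISR has no constant approximation in polynomial time unless P = NP.
- Unless NP has quasi-polynomial-time algorithms, $\Theta(\log k)$ is therefore the best ratio achievable in quasi-polynomial time. Under the same assumption we prove a lower bound of $\Omega(\log\log n)$ for unrestricted bags, again with uniform weights.

## 1 Introduction

An instance of *Maximum Independent Set of Rectangles* (MISR) is a collection $\mathcal R$ of $n$ open axis-parallel rectangles with positive integer weights $w_R$. Two rectangles *overlap* if they share a point. A set of rectangles is *independent* if no two of them overlap, and it is a *clique* if every two do. The task is to find an independent set of maximum weight. In *bagMISR*, $\mathcal R$ is also partitioned into *bags*, and a solution may contain at most one rectangle of each bag. A bag lists the alternative placements of a single object, such as a job or a map label.

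Each of the two constraints is fairly well understood without the other's full difficulty. MISR has a $1+\varepsilon$ approximation in quasi-polynomial time[^1] (QPT) [1] and an $O(\log\log n)$ approximation in polynomial time [7]. For uniform weights, Mitchell [21] gave a constant approximation in polynomial time, which was improved in [11]. For intervals with bags there is a 2 approximation [3], and an $e/(e-1)+\varepsilon$ approximation for uniform weights [10]. The interval problem is APX-hard [24].

[^1]: That is, time $2^{\mathrm{polylog}(s)}$ on inputs of size $s$. We write QP for the corresponding deterministic class. Throughout, $\varepsilon\in(0,1]$ is an arbitrary constant and $\log$ has base 2.

Grandoni, Ingala and Uniyal [13] introduced bagMISR in their study of *Unsplittable Flow on a Path with Bags* (bagUFP). There each task has a weight, a demand and a subpath of a capacitated path. One selects at most one task per bag, subject to the capacities. In the special case with *time windows* (twUFP), a bag consists of all placements of one job inside its window. The difficult tasks of a bagUFP instance correspond to so-called *top-drawn* rectangles.

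Extending [8], they gave an $O(\log n/\log\log n)$ approximation for bagMISR and hence for bagUFP. Recent work still lists this as the best ratio for bagUFP [2]. They also gave a 17 approximation for uniform-weight bagMISR on the top-drawn rectangles of large tasks.

For uniform weights we thus have a constant approximation for top-drawn rectangles with bags, and for arbitrary rectangles without bags. It is natural to expect a common generalization, and the only published lower bound we know for bagMISR is APX-hardness. In terms of the maximum bag size $k$, the only upper bound we know is the obvious one: solve MISR, keep the heaviest rectangle from each bag, and lose a factor $k$.

### 1.1 Our Contribution

We show that the common generalization does not exist unless P = NP, and that in QPT the price of bags is logarithmic in $k$. The upper bound (see Section 2) even allows large bags, as long as they consist of few cliques.

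**Theorem 1.** *There is a deterministic QPT $(1+\varepsilon)(1+\frac12\log k)$ approximation for bagMISR instances in which every bag is a union of at most $k$ cliques. In particular, this covers bags of size at most $k$.*

The lower bound (see Section 3) holds for very restricted instances.

**Theorem 2.** *There is a constant $c>0$ such that the following statements hold for uniform-weight bagMISR, even if each bag consists of horizontal translates of one rectangle.*

1. *For every large enough fixed $k$, and bags of size at most $k$, it is NP-hard to decide whether some solution uses every bag, or every solution uses less than a $1/(c\log k)$ fraction of the bags.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no QPT $c\log\log n$ approximation when the bag size is unrestricted.*

Theorem 1 carries over to flows. For twUFP, let $C$ be the largest ratio between the window length of a job and its processing time. The approximation scheme in [13] needs constant $C$ and quasi-polynomial demands. The next result needs neither assumption, at the cost of a weaker ratio. As in [13], the input lists all tasks explicitly.

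**Corollary 1.** *In QPT there is an $O(1+\log k)$ approximation for bagUFP with bags of size at most $k$, and an $O(1+\log C)$ approximation for twUFP.*

To prove Theorem 1 we unfold the separator recursion of Adamaszek and Wiese [1] into a tree. We write an LP on this tree and round it as Garg, Konjevod and Ravi [12] do for group Steiner trees. Rounding an unfolded dynamic program in this way is a known technique [6, 14]. Its usual analysis loses the height of the tree, or the logarithm of the number of leaves in a group. Neither bound helps here, since a single rectangle labels quasi-polynomially many leaves. Our new ingredient is an entropy potential, which charges the collisions inside a bag to the entropy of the bag's fractional solution.

Theorem 2 is based on a game with $h$ rounds. In each round a letter is revealed, and a player gives it one of three colors. A bag corresponds to a random ternary tree of plays together with a prescribed color sequence. It is served if some branch receives those colors. A player who knows the solution of an NP-hard coloring problem keeps exactly one branch alive in every round. If no solution exists, the live branches should behave like a critical branching process, which survives $h$ rounds with probability $O(1/h)$. The same mechanism underlies the hardness of group Steiner trees [15]. See also [9] for a recursive hardness construction with bags of intervals.

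The difficulty is to realize this game in the plane. We use rectangles defined by digit expansions, in the spirit of [17, 22]. These rectangles do not enforce the rules of the game: an independent set can postpone its decisions and mix them. We show that every independent set nevertheless yields a function of *energy* $O(1/h)$ on the tree of plays, on average over the bags. We then prove that, on No instances, energy bounds the survival probability. This is an analogue of Lyons' capacity bound for percolation on trees [20], with the soundness of the coloring problem in place of independent coin flips. A last step converts the resulting covering problem into one with disjoint bags and unit weights.

## 2 An O(log k) Approximation for bagMISR

We first show how to handle bags when the candidate independent sets are described by a formula. We then construct a suitable formula of quasi-polynomial size.

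**Rounding a formula.** A *formula* is a rooted tree with three kinds of nodes.

- A *leaf* is either unlabelled and generates $\emptyset$, or is labelled by some $R\in\mathcal R$ and generates $\{R\}$.
- A *choice node* generates every set generated by one of its children.
- A *union node* has two children, and generates $I_1\cup I_2$ whenever they generate $I_1$ and $I_2$. We require that no label below one child equals or overlaps a label below the other.

The formula generates what its root generates. Every generated set is independent.

**Lemma 1.** *Suppose that every bag is a union of at most $k$ cliques. Let $F$ be a formula that generates some bagMISR solution of weight $W$. In time polynomial in the sizes of $F$ and the instance, one can find a solution of weight at least $W/(1+\frac12\log k)$.*

*Proof.* For a node $v$ and a set $B\subseteq\mathcal R$, let $\Lambda(v,B)$ be the set of leaves in the subtree of $v$ with a label in $B$. Consider the following LP, with one variable $z_v\ge 0$ per node:

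$$
\begin{array}{lll}
\max & \sum_{R\in\mathcal R} w_R\sum_{f\in\Lambda(root,\{R\})} z_f\\
\text{s.t.} & z_{root}=1\\
& \sum_{v'\text{ child of }v} z_{v'}=z_v & \forall\text{ choice nodes } v\\
& z_{v'}=z_v & \forall\text{ union nodes } v \text{ and children } v'\\
& \sum_{f\in\Lambda(v,\mathcal B)} z_f\le z_v & \forall\text{ nodes } v\text{ and bags }\mathcal B\qquad(1)
\end{array}
$$

The nodes used to generate a bagMISR solution define a feasible 0/1 vector, because no label is used twice. So an optimal $z$ has value at least $W$.

We round $z$ from the root down. At a choice node $v$ we move to one child $v'$, chosen with probability $z_{v'}/z_v$. At a union node we continue independently in both children. We collect the labels of the leaves reached, and keep the heaviest one from each bag. The result is feasible.

Fix a subset $B$ of a bag, and partition it into cliques $K_1,\dots,K_k$, some possibly empty. For a node $v$ with $z_v>0$, let $X_v$ be the number of labels from $B$ collected when the process starts at $v$. Define $x^v\in\mathbb R_{\ge0}^k$ by $x^v_g=\sum_{f\in\Lambda(v,K_g)}z_f/z_v$, and write $|x|=\sum_g x_g$. Then $E[X_v]=|x^v|$, and $|x^v|\le1$ by (1). Let

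$$\Phi(x)=\sum_{g:\,x_g>0} x_g\log\frac{|x|}{x_g}.$$

This is $|x|$ times the entropy of $x/|x|$. Hence $\Phi$ is concave, and $0\le\Phi(x)\le|x|\log k$. We claim that

$$E[X_v(X_v-1)]\le\tfrac12\Phi(x^v).\tag{2}$$

We use induction from the leaves, where the left side is zero. At a choice node, the left side and the vector $x^v$ are the same convex combination of their values at the children. So (2) follows from concavity.

At a union node, let $x',x''$ be the vectors of the two children, so that $x^v=x'+x''$. No clique has labels below both children, hence $x'$ and $x''$ have disjoint supports. We may assume that $m:=|x^v|>0$. Put $p=|x'|/m$. Then

$$\Phi(x^v)=\Phi(x')+\Phi(x'')+mH(p),$$

where $H$ is the binary entropy function. By independence, the left side of (2) is the sum of its values at the children plus $2|x'||x''|$. Using $m\le1$ and the standard inequality $H(p)\ge4p(1-p)$, we get

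$$2|x'||x''|=2m^2p(1-p)\le\tfrac12mH(p).$$

This proves (2).

For $X=X_{root}$ we obtain $E[X^2]\le(1+\frac12\log k)E[X]$. By Cauchy–Schwarz,

$$\Pr[X>0]\ge \frac{E[X]}{1+\frac12\log k}.$$

Apply this to $B=\{R\in\mathcal B:w_R>\theta\}$ for a bag $\mathcal B$, and integrate over $\theta\ge0$. The left side becomes the expected weight kept from $\mathcal B$. The numerator on the right becomes the contribution of $\mathcal B$ to the LP value. Summing over the bags gives the claimed weight in expectation.

To derandomize, let all choice nodes draw their child in advance. With any subset of these draws fixed, the probability of missing a set $B$ can be computed bottom-up, by averaging at choice nodes and multiplying at union nodes. So the method of conditional expectations applies. □

**Approximating bagMISR.** A *cut* is a collection of disjoint subsets of $\mathcal R$, called its *parts*, such that rectangles in different parts do not overlap. The next lemma is a version of the cheap balanced cuts of [1]. We include a proof by sampling, in the style of [16].

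**Lemma 2.** *For $\delta\in(0,1)$, one can list in time $n^{O(\delta^{-2}\log^2n)}$ a family of cuts with the following property. For each independent set $I$ with $|I|\ge2$, there is a listed cut such that every part contains at most $\frac23|I|$ members of $I$, and the members of $I$ in no part have total weight at most $\delta\,w(I)$.*

*Proof.* After replacing coordinates by their ranks, all corners are integer points of $[0,2n]^2$. Let $r=\Theta(\delta^{-2}\log^2n)$.

Take any independent set $S$ of at most $r$ rectangles. Its vertical decomposition splits the square into $O(r)$ rectangular *tiles* with integer corners, and the members of $S$ are among the tiles. For each partition of the tiles into sets $A_1,A_2,A_0$, we list the cut with the following parts:

- the rectangles that overlap only tiles of $A_1$;
- the rectangles that overlap only tiles of $A_2$;
- one singleton for each member of $S$ whose tile is in $A_0$.

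Different parts overlap disjoint sets of tiles, so this is indeed a cut. There are $n^{O(r)}$ such cuts in total.

Now fix $I$. Call a rectangle with integer corners in the square *heavy* if the members of $I$ overlapping it weigh more than $\eta\,w(I)$, where $\eta=5\ln(2n+1)/r$. Form $S$ by $r$ independent draws from $I$, with probabilities proportional to weight. A heavy rectangle overlaps no member of $S$ with probability at most $(2n+1)^{-5}$. There are at most $(2n+1)^4$ heavy rectangles, so for some $S$ each of them overlaps a member of $S$. For this $S$, no tile outside $S$ is heavy.

Join two tiles if they share a boundary segment of positive length. The resulting graph is planar, and the tiles overlapped by any one rectangle induce a connected subgraph. Assign each member of $I$ to one tile that it overlaps. The planar separator theorem with vertex costs [19] gives a partition $A_1,A_2,A_0$ such that $|A_0|=O(\sqrt r)$, no edge joins $A_1$ to $A_2$, and each of $A_1,A_2$ is assigned at most $\frac23|I|$ members.

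The corresponding cut satisfies the size condition. By connectivity, a member of $I$ in no part overlaps a tile of $A_0$. This tile is not in $S$, because $I$ is independent. So these members weigh $O(\sqrt r\,\eta)\,w(I)$, which is at most $\delta\,w(I)$ for a suitable constant in $r$. □

*Proof (of Theorem 1).* For $\mathcal S\subseteq\mathcal R$ and $d\ge0$, define a formula $F(\mathcal S,d)$ as follows. Its root is a choice node. The children of the root include an unlabelled leaf and one leaf for each $R\in\mathcal S$. If $d>0$, the root has one further child for each cut from Lemma 2. This child combines the formulas $F(\mathcal S\cap P,d-1)$, over all parts $P$ of the cut, by a binary tree of union nodes.

Let $I\subseteq\mathcal S$ be independent with $|I|\le(3/2)^d$. Then $F(\mathcal S,d)$ generates a subset of $I$ of weight at least $(1-\delta)^dw(I)$. This is clear for $|I|\le1$, and otherwise follows from Lemma 2 by induction on $d$.

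Take $D=\lceil\log_{3/2}n\rceil$ and $\delta=\varepsilon/(2D)$. Then $F(\mathcal R,D)$ has size $n^{O(\varepsilon^{-2}\log^5n)}$. It generates a subset of an optimal solution that retains at least a $1-\varepsilon/2\ge1/(1+\varepsilon)$ fraction of the weight. Lemma 1 completes the proof. □

**Approximating bagUFP and twUFP.** Consider a task $i$ with demand $d_i$ and a subpath from $s_i$ to $t_i$. Let $b_i$ be the smallest capacity on the subpath. All these numbers are integers, and we may assume $d_i\le b_i$. The task is *large* if $d_i>b_i/2$, and *small* otherwise. Its top-drawn rectangle is $(s_i,t_i)\times(b_i-d_i,b_i)$. We use three known facts.

- Tasks with independent top-drawn rectangles respect the capacities [4].
- A set of large tasks that respects the capacities splits into $O(1)$ sets with independent top-drawn rectangles [4].
- On small tasks, bagUFP has a constant approximation in polynomial time [5].

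*Proof (of Corollary 1).* Apply Theorem 1 to the rectangles of the large tasks, and the algorithm of [5] to the small tasks. Return the better solution. By the facts above, the ratio is $O(1+\log k)$ whenever the large tasks of each bag form at most $k$ cliques. This settles bagUFP.

For twUFP, consider a job with demand $d$ and processing time $\tau$. Its large tasks satisfy $d\le b_i<2d$, so their rectangles all meet the horizontal line at height $d-\frac12$. Mark every $\tau$-th edge of the window. At most $C$ edges are marked, and each task of the job uses one of them. The large tasks of the job through one marked edge form a clique, so $k\le C$. □

## 3 A Matching Lower Bound for Uniform Weights

In this section we prove Theorem 2. We first analyze a random tree built from a hard coloring instance. We then encode such trees by rectangles, which gives a covering problem. Finally we turn the covering problem into bagMISR.

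**Triple systems and random trees.** A *triple system* consists of a set $V$ of *letters* and a list $\mathcal E$ of three-element subsets of $V$ that covers $V$. Repetitions in the list are allowed.

**Lemma 3.** *For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish the following two kinds of triple systems.*

- Yes: *some map $\chi:V\to\mathbb Z_3$ takes all three values on every triple.*
- No: *for every $S\subseteq V$, at least a $\gamma$ fraction of the triples $e$ have $|e\cap S|\ne1$.*

*Proof.* By [23], for some $\gamma_0>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic.

Given a graph without isolated vertices, take as letters the pairs $(o,c)$, where $o$ is a vertex or an edge and $c\in\mathbb Z_3$. For each edge $f=\{v,v'\}$, list the three rows and the three columns of the grid $\{v,v',f\}\times\mathbb Z_3$.

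Suppose that $\kappa$ is a proper coloring. Give each edge the color missing from its endpoints. Then $\chi(o,c)=\kappa(o)+c$ shows that we have a Yes instance.

Conversely, given $S$, color a vertex $v$ by $c$ if $(v,c)$ is the only letter of $S$ in $\{v\}\times\mathbb Z_3$. Color the other vertices arbitrarily. If $S$ meets each of the six triples of an edge exactly once, then that edge is properly colored. So $\gamma=\gamma_0/6$ works. □

Fix a triple system and an integer $h\ge1$. Let $\mu$ be the distribution of a uniformly random letter of a uniformly random triple. For every function $f$ on $V$,

$$E_{e}\Big[\sum_{b\in e}f(b)\Big]=3\sum_{b\in V}\mu(b)f(b).\tag{3}$$

For a word $v=b_1\dots b_d$, put $\mu(v)=\mu(b_1)\cdots\mu(b_d)$.

Grow a random tree of words, starting from the empty word. Each word $v$ of length less than $h$ in the tree draws a uniform triple $e$, independently of all other words. Its children are the words $vb$ with $b\in e$. Let $Z\subseteq V^h$ be the set of the $3^h$ leaves.

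Let $\ell$ be a non-negative function on the words of length at most $h$. We say that $\ell$ *blocks* a set $G\subseteq V^h$ if, for each $z\in G$, the values of $\ell$ on the prefixes of $z$ (including $z$) sum to at least 1. The *energy* of $\ell$ is

$$\mathrm{En}(\ell)=\sum_v3^{|v|}\mu(v)\,\ell(v)^2.$$

**Lemma 4.** *In a No instance, if $\ell$ blocks $G$, then $\Pr[Z\cap G\neq\emptyset]\le\frac{120}{\gamma}\mathrm{En}(\ell)$.*

*Proof.* Let $u(v)$ be the probability that a tree grown from the word $v$ contains a word of $G$. Fix $v$ with $|v|<h$, and write $u=u(v)$ and $u_b=u(vb)$. For a random triple $e=\{b,b',b''\}$, define

$$\sigma=u_b+u_{b'}+u_{b''},\qquad \psi=u_bu_{b'}+u_bu_{b''}+u_{b'}u_{b''}.$$

Let $M=E[\sigma]$ and $P=E[\psi]$. The three subtrees grow independently, and $u_bu_{b'}u_{b''}\le\psi/3$. By inclusion–exclusion,

$$u\le M-\tfrac23P.\tag{4}$$

Next we use the No condition with $S=\{b:u_b>M/2\}$. If $|e\cap S|\ge2$, then $\psi\ge M^2/4$. If $e\cap S=\emptyset$, then $\sum_{b\in e}u_b^2\le M\sigma/2$, and so $\psi\ge\sigma^2/2-M\sigma/4$. In that case

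$$(\sigma-M)^2+\psi\ \ge\ \tfrac32\big(\sigma-\tfrac34M\big)^2+\tfrac5{32}M^2.$$

Thus $(\sigma-M)^2+\psi\ge M^2/8$ for at least a $\gamma$ fraction of the triples. Take expectations and use $\sigma^2=\sum_{b\in e}u_b^2+2\psi$. This gives

$$E\Big[\sum_{b\in e}u_b^2\Big]+3P\ \ge\ \Big(1+\frac\gamma8\Big)M^2.\tag{5}$$

From (4), (5) and $u\le M$ we get

$$5u+u^2+\frac\gamma8u^2\ \le\ 5M-\tfrac{10}3P+E\Big[\sum_{b\in e}u_b^2\Big]+3P\ \le\ E\Big[\sum_{b\in e}(5u_b+u_b^2)\Big].\tag{6}$$

For every word $v$, define $g(v)=\frac\gamma{600}\big(5u(v)+u(v)^2\big)$. Then $\frac{\gamma}{120}u(v)\le g(v)\le\frac\gamma{100}u(v)$. For $|v|<h$, put $s(v)=3\sum_b\mu(b)g(vb)$. By (3) and (6),

$$s(v)\ \ge\ g(v)+\frac{\gamma^2}{4800}u(v)^2\ \ge\ g(v)+2g(v)^2\ \ge\ \frac{g(v)}{1-g(v)},$$

where the last step uses $g(v)\le\frac12$. Equivalently,

$$\frac{s(v)}{1+s(v)}\ge g(v).\tag{7}$$

Let $\mathrm{En}_v=\sum_{v'}3^{|v'|}\mu(v')\,\ell(vv')^2$, where $v'$ ranges over the words of length at most $h-|v|$. We prove the following claim by downward induction on $|v|$.

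> Let $\rho\ge0$. Suppose that for every $z\in G$ extending $v$, the values of $\ell$ on the prefixes of $z$ of length at least $|v|$ sum to at least $\rho$. Then $\mathrm{En}_v\ge\rho^2g(v)$.

If $\ell(v)\ge\rho$, this holds because $g(v)\le1$. So assume $\ell(v)<\rho$. If $|v|=h$, then $v\notin G$ and $g(v)=0$. Otherwise apply the claim to each word $vb$, with $\rho-\ell(v)$ in place of $\rho$. We obtain

$$\mathrm{En}_v=\ell(v)^2+3\sum_b\mu(b)\mathrm{En}_{vb}\ \ge\ \ell(v)^2+(\rho-\ell(v))^2s(v)\ \ge\ \rho^2\frac{s(v)}{1+s(v)}.$$

The last step minimizes the quadratic in $\ell(v)$. Now (7) proves the claim. The lemma is the case of the empty word with $\rho=1$. □

**Boxes and targets.** Let $\mathcal T$ be the complete ordered 9-ary tree with levels $1,\dots,h$, where the root has level 1. It has $L=9^{h-1}$ leaves. Label the children of each inner node with the nine elements of $\mathbb Z_3\times\mathbb Z_3$.

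Each node $T$ carries two *digits*, $x_T\in V$ and $y_T\in\mathbb Z_3$. Order the $x$-digits by the left-to-right preorder of $\mathcal T$, and the $y$-digits by the right-to-left preorder. Let $\alpha(T)\ge1$ and $\beta(T)\ge 1$ be the positions of $T$ in these two orders. For a leaf $a$,

$$a\text{ is in the subtree of }T\iff\alpha(a)\ge\alpha(T)\text{ and }\beta(a)\ge\beta(T).\tag{8}$$

A *point* is an assignment of values to all digits. In a *random point* the digits are independent, the $x$-digits have distribution $\mu$, and the $y$-digits are uniform. For a set $C$ of points, $\Pr[C]$ denotes its probability.

An *$(i,j)$-box* is the set of all points with prescribed values on the first $i$ $x$-digits and the first $j$ $y$-digits. Reading the two digit strings as coordinates in positional notation turns each box into an axis-parallel rectangle. Two such rectangles overlap exactly when the boxes intersect. For a leaf $a$, *layer $a$* is the set of all $(\alpha(a),\beta(a))$-boxes.

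Fix a leaf $a$, and let $T_1,\dots,T_h=a$ be the path from the root to $a$. Every box of layer $a$ prescribes both digits of each node on this path. For $t<h$, let $(c_t,c'_t)$ be the label of $T_{t+1}$, and put $c'_h=0$. Given a point $\omega$ and a word $z\in V^h$, overwrite the path digits of $\omega$ by setting

$$x_{T_t}:=z_t,\qquad y_{T_t}:=c'_t\qquad(t=1,\dots,h).$$

Let $Q(a,\omega,z)$ be the box of layer $a$ that contains the resulting point.

A *random target of layer $a$* is the set $\{Q(a,\omega,z):z\in Z\}$, where $\omega$ is a random point independent of $Z$. It consists of $3^h$ distinct boxes, which prescribe the same $y$-digits. A *random target* is obtained by first choosing the leaf $a$ uniformly.

A *packing* is a set of pairwise disjoint boxes taken from the layers. It *hits* a target if it contains one of the target's boxes.

**Lemma 5.** *In a Yes instance, some packing hits every target.*

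*Proof.* From each layer $a$, select the boxes with $(\chi(x_{T_t}),y_{T_t})=(c_t,c'_t)$ for all $t<h$. A point determines a unique leaf by the rule "from $T$, move to the child labelled $(\chi(x_T),y_T)$". It can lie in a selected box only in the layer of that leaf. So the selected boxes form a packing.

Every triple contains a letter of each color. Hence $Z$ contains a word $z$ with $\chi(z_t)=c_t$ for all $t<h$, and the box $Q(a,\omega,z)$ is selected. □

For No instances we need to understand arbitrary packings. We use the familiar splitting property of dyadic tilings (see [18]).

**Lemma 6.** *Let $I$ be a packing. One can associate with each node $T$ a family of boxes, called $T$-cells, with the following properties.*

1. *If $a$ is a leaf in the subtree of $T$, then each member of $I$ in layer $a$ is contained in a $T$-cell.*
2. *Each $T$-cell is an $(i,j)$-box with $i\ge\alpha(T)$ and $j\ge\beta(T)$, and at least one of the two is an equality.*
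3. *For every level $t$, we have $\sum_{T\text{ of level }t}\ \sum_{T\text{-cells }C}\Pr[C]\le1$.*

*Proof.* Assume $I\neq\emptyset$. We build a tree of boxes, called *pieces*, starting from the $(0,0)$-box. Each piece will contain a member of $I$, and will contain every member that meets it.

Let $C$ be an $(i,j)$-piece that is not itself in $I$. Suppose that some member inside $C$ prescribes exactly $i$ $x$-digits, and some member inside $C$ prescribes exactly $j$ $y$-digits. The first spans the width of $C$ and the second spans its height, so they intersect. They must then coincide and equal $C$, a contradiction. Hence all members inside $C$ prescribe the next $x$-digit, or all of them prescribe the next $y$-digit. Split $C$ according to such a digit. The resulting boxes that contain a member of $I$ are the children of $C$.

Any two pieces are nested or disjoint, and the minimal pieces are the members of $I$. Define the $T$-cells as the inclusion-maximal pieces with $i\ge\alpha(T)$ and $j\ge\beta(T)$. Property 1 follows from (8). Property 2 holds because each split increases exactly one of $i,j$ by one.

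For property 3, let $T,T'$ have the same level, and suppose that a $T$-cell meets a $T'$-cell. The two are nested, so they contain a common member of $I$. By (8), the leaf of that member lies in the subtrees of both $T$ and $T'$. Thus $T=T'$, and the two cells coincide by maximality. □

**Lemma 7.** *In a No instance, every packing hits a random target with probability at most $5000/(\gamma h)$.*

*Proof.* Fix a packing $I$ and its cells. For a leaf $a$ and a point $\omega$, let

$$G_{a,\omega}=\{z\in V^h:Q(a,\omega,z)\in I\}.$$

The target is hit exactly when $Z$ meets $G_{a,\omega}$. We construct a function $\ell_{a,\omega}$ that blocks $G_{a,\omega}$, and whose energy is small on average over $a$ and $\omega$.

Let $T$ have level $t$, and let $C$ be a $T$-cell that is an $(i,j)$-box. Let $A(C)$ be the set of leaves $a$ with $\alpha(a)\ge i$ and $\beta(a)\ge j$. By (8), these leaves lie in the subtree of $T$.

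Take $a\in A(C)$, with path $T_1,\dots,T_h$. Among the path digits, $C$ prescribes exactly $x_{T_1},\dots,x_{T_d}$ and $y_{T_1},\dots,y_{T_{d'}}$, for some $d=d(C,a)\ge t$ and $d'=d'(C,a)\ge t$. Let $v(C,a)\in V^d$ be the word formed by these $d$ $x$-digits. We say that $\omega$ *agrees with* $(C,a)$ if it matches all digits that $C$ prescribes outside the path. Since the digits are independent,

$$\mu(v(C,a))\cdot\Pr_\omega[\omega\text{ agrees with }(C,a)]=3^{d'}\Pr[C].\tag{9}$$

Now fix $a$ and $\omega$. Call a word *$t$-marked* if it equals $v(C,a)$ for some $T_t$-cell $C$ such that $a\in A(C)$ and $\omega$ agrees with $(C,a)$. Define

$$\ell_{a,\omega}(v)=\frac1h\,\big|\{t: v\text{ is }t\text{-marked}\}\big|.$$

Let $z\in G_{a,\omega}$. For each $t$, the box $Q(a,\omega,z)$ lies in some $T_t$-cell $C$, by property 1. Then $a\in A(C)$, the point $\omega$ agrees with $(C,a)$, and $v(C,a)$ is a prefix of $z$. So $z$ has a $t$-marked prefix for every $t$. Hence $\ell_{a,\omega}$ blocks $G_{a,\omega}$.

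We next bound the energy. A $t$-marked word has length at least $t$. So if $t$ is the smallest index for which $v$ is $t$-marked, then $h\,\ell_{a,\omega}(v)\le|v|-t+1$. Charge the energy of $v$ to a cell responsible for this mark. Averaging over $\omega$ with (9), and then over the $9^{h-1}$ leaves, we get

$$h^2\,E_{a,\omega}[\mathrm{En}(\ell_{a,\omega})]\ \le\ \sum_{t=1}^h\ \sum_{T\text{ of level }t}\ \sum_{T\text{-cells }C}\Pr[C]\cdot\Gamma(T,C),\tag{10}$$

where

$$\Gamma(T,C)=9^{1-h}\sum_{a\in A(C)}3^{d(C,a)+d'(C,a)}\,\big(d(C,a)-t+1\big)^2.$$

We claim that $\Gamma(T,C)\le81/2$. By property 2, there are two cases.

Suppose first that $j=\beta(T)$. Then $d'(C,a)=t$ for all $a\in A(C)$. Fix $r\ge0$, and consider a leaf $a\in A(C)$ with $d(C,a)=t+r$. The node $U$ of level $t+r$ on its path satisfies $\alpha(U)\le i\le\alpha(a)$. Subtrees are contiguous in preorder, so the node in position $i$ lies in the subtree of $U$. This determines $U$. There are therefore at most $9^{h-t-r}$ such leaves, and

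$$\Gamma(T,C)\le9^{1-h}\sum_{r\ge0}9^{h-t-r}\,3^{2t+r}(r+1)^2=9\sum_{r\ge0}\frac{(r+1)^2}{3^r}=\frac{81}2.$$

Suppose next that $i=\alpha(T)$. Then $d(C,a)=t$ for all $a\in A(C)$. By the mirror image of the argument above, at most $9^{h-t-r}$ of these leaves have $d'(C,a)=t+r$. The same computation applies, without the factor $(r+1)^2$. This proves the claim.

By property 3, the right side of (10) is at most $81h/2$. So the average energy is at most $81/(2h)$. By Lemma 4, the hitting probability is at most $4860/(\gamma h)$. □

**From targets to bags.** A box may belong to many targets, whereas a rectangle belongs to just one bag. We therefore replace each box by many smaller rectangles. The target served by such a rectangle is encoded as the sum of one new $x$-digit and one new $y$-digit.

Let $m=|\mathcal E|$. A random target of a given layer is determined by a uniform choice among

$$N=(9m)^{|\mathcal T|}\,m^{(3^h-1)/2}$$

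outcomes. Indeed, there are $3m$ outcomes for each $x$-digit of $\omega$, three for each $y$-digit, and $m$ for each inner node of the random tree. For each layer, index the resulting targets, with repetitions, by $\mathbb Z_N$.

Number the leaves $1,\dots,L$ from left to right. For each leaf $a$, insert a new $x$-digit $p_a\in\mathbb Z_N$ immediately after $x_a$, and a new $y$-digit $q_a\in\mathbb Z_N$ immediately after $y_a$. A *key* of layer $a$ is an assignment to $p_1,\dots,p_a$ and $q_a,\dots,q_L$. Every layer has exactly $N^{L+1}$ keys.

A *candidate* of layer $a$ is a pair consisting of a box and a key of that layer. It prescribes an initial segment of the $x$-digits that ends with $p_a$, which we call its *$x$-word*. Likewise it prescribes a *$y$-word* that ends with $q_a$. So a candidate is again an axis-parallel rectangle. Two candidates overlap exactly when one $x$-word is a prefix of the other, and the same holds for their $y$-words. Equivalently, their boxes intersect and their keys agree on common digits. As $a$ increases, the $x$-words get strictly longer and the $y$-words strictly shorter.

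The bagMISR instance has one bag for each layer $a$ and each key of that layer. The bag consists of the candidates with this key whose box lies in target number $p_a+q_a$ of layer $a$. Candidates in no bag are not part of the instance. All weights are 1. Each bag consists of $3^h$ horizontal translates of one rectangle.

**Lemma 8.** *In a Yes instance, some solution uses every bag. In a No instance, every solution uses at most a $10^4/(\gamma h)$ fraction of the bags.*

*Proof.* In a Yes instance, take from each bag one candidate whose box is in the packing of Lemma 5. If two of these candidates overlap, then their boxes intersect and hence coincide. They then have the same layer and key, so they come from the same bag. Thus the solution is feasible.

Now let $J$ be a solution in a No instance. Consider $R\in J$ in layer $a$, with $x$-word $Xp$ and $y$-word $Yq$, where $p$ and $q$ are the last digits. The *row* of $R$ consists of the $N$ candidates obtained by varying $p$. Its *column* is obtained by varying $q$. Call the row or the column *free* if none of its candidates overlaps a member of $J$ from another layer.

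We claim that the row or the column of $R$ is free. Suppose that $R'\in J$, in a layer $a'\ne a$, overlaps a candidate of the row. If $a'<a$, then $R'$ does not prescribe $p_a$ and so overlaps $R$, which is impossible. Hence $a'>a$. The $x$-word of $R'$ then extends $X$, and its $y$-word is a prefix of $Y$. Symmetrically, if the column is not free, there is some $R''\in J$ in a layer $a''<a$ whose $x$-word is a prefix of $X$ and whose $y$-word extends $Y$. But then $R'$ and $R''$ overlap, a contradiction.

Let $J_{row}$ be the set of members of $J$ with a free row, and let $\bar J$ be the union of these rows. We check that $\bar J$ is independent. Distinct candidates of one layer never overlap. Suppose that a candidate in the row of $R\in J_{row}$ overlaps a candidate in the row of $R'\in J_{row}$, where the layers satisfy $a<a'$. The first candidate does not prescribe $p_{a'}$, so it also overlaps $R'$. This contradicts the freeness of the row of $R$.

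Let $\xi$ be a uniformly random assignment to all new digits. It induces a key in every layer. Let $I(\xi)$ be the set of boxes that, together with the key induced in their layer, form a member of $\bar J$. Since $\bar J$ is independent, $I(\xi)$ is a packing. Since $\bar J$ is a union of rows, the part of $I(\xi)$ in layer $a$ does not depend on $p_a$.

Choose $a$ uniformly. Then $a$ and $\xi$ specify a uniformly random bag. If $J_{row}$ uses this bag, then $I(\xi)$ hits target number $p_a+q_a$ of layer $a$. Condition on $a$ and on all new digits except $p_a$. The part of $I(\xi)$ in layer $a$ is then fixed, while the target number is uniform. So the probability of this hit equals the probability that $I(\xi)$ hits a random target chosen independently of $\xi$. By Lemma 7, it is at most $5000/(\gamma h)$.

The members of $J$ with a free column are bounded in the same way, with the roles of $x$ and $y$ exchanged. Adding the two bounds proves the lemma. □

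*Proof (of Theorem 2).* The instance has $n=3^hLN^{L+1}=m^{O(81^h)}$ rectangles, and can be constructed deterministically in time $m^{O(81^h)}$. Its bags have size $3^h$. By Lemma 8, the gap between the Yes and No cases is at least $\gamma h/10^4$.

For the first statement, take $h=\lfloor\log_3k\rfloor$. The reduction runs in polynomial time, and the gap is $\Omega(\log k)$.

For the second statement, take $h=\lceil\log\log m\rceil$. Then $n\le2^{\mathrm{polylog}(m)}$ and $\log\log n=O(h)$. For small enough $c$, a QPT $c\log\log n$ approximation would therefore decide the problem of Lemma 3 in QPT. □

*Remark 1.* In our hard instances, orienting every overlap from the earlier layer to the later one gives a partial order. Without the bags, MISR on these instances is a maximum antichain problem, and is solvable exactly in polynomial time.

*Remark 2.* Our bounds match as functions of $k$, for QPT algorithms. We do not obtain the ratio of Theorem 1 in polynomial time, and we do not determine the best ratio as a function of $n$. Theorem 2 concerns general rectangles, so it does not show that Corollary 1 is tight.

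## References

1. A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *FOCS*, 2013.
2. A. Armbruster, F. Grandoni, E. Husić, A. Tinguely, and A. Wiese. On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802, 2025.
3. A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, and B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 48(5), 2001.
4. P. Bonsma, J. Schulz, and A. Wiese. A constant factor approximation algorithm for unsplittable flow on paths. In *FOCS*, 2011.
5. V. T. Chakaravarthy, A. R. Choudhury, S. Gupta, S. Roy, and Y. Sabharwal. Improved algorithms for resource allocation under varying capacity. In *ESA*, 2014.
6. P. Chalermsook, S. Das, B. Laekhanukit, and D. Vaz. Beyond metric embedding: Approximating group Steiner trees on bounded treewidth graphs. In *SODA*, 2017.
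7. P. Chalermsook and B. Walczak. Coloring and maximum weight independent set of rectangles. In *SODA*, 2021.
8. T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 48(2), 2012.
9. J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *J. ACM*, 53(5), 2006.
10. J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.*, 31(4), 2006.
11. W. Gálvez, A. Khan, M. Mari, T. Mömke, M. Reddy Pittu, and A. Wiese. A 3-approximation algorithm for maximum independent set of rectangles. In *SODA*, 2022.
12. N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37(1), 2000.
13. F. Grandoni, S. Ingala, and S. Uniyal. Improved approximation algorithms for unsplittable flow on a path with time windows. In *WAOA*, 2015.
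14. F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: A tight quasi-polynomial-time algorithm. In *STOC*, 2019.
15. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.
16. S. Har-Peled. Quasi-polynomial time approximation scheme for sparse subsets of polygons. In *SoCG*, 2014.
17. T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. *Combinatorica*, 37(6), 2017.
18. J. C. Lagarias, J. H. Spencer, and J. P. Vinson. Counting dyadic equipartitions of the unit square. *Discrete Math.*, 257, 2002.
19. R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36(2), 1979.
20. R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20(4), 1992.
21. J. S. B. Mitchell. Approximating maximum independent set for rectangles in the plane. In *FOCS*, 2021.
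22. J. Pach and G. Tardos. Coloring axis-parallel rectangles. *J. Combin. Theory Ser. A*, 117(6), 2010.
23. E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 4, 1994.
24. F. Spieksma. On the approximability of an interval scheduling problem. *J. Scheduling*, 2(5), 1999.
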